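\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\snorm}[1]{\lVert #1\rVert_{\mathcal{R},g}}
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\be}{\bm{e}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bPhi}{\bm{\Phi}}

\title{Minima Stability in Multivariate Shallow ReLU Networks:\\ A Short Proof via the Output Bias}
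\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Nacson, Mulayoff, Ongie, Michaeli and Soudry on shallow ReLU networks trained with the quadratic loss. It states that an interpolating network which is linearly stable for stochastic gradient descent with step size $\eta$ has stability norm at most $1/\eta-1/2$. The existing proof factors the Hessian through the tangent features and estimates its top eigenvalue. Here we give a simpler proof, which shifts the output bias and follows one step of the dynamics. It needs a single column of the Hessian, and uses no matrix factorization and no eigenvalues. That column does not depend on the labels, so interpolation plays no role. As a result, the same bound holds at every linearly stable local minimum, without the loss-dependent term that appears in later extensions of the theorem.
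\end{abstract}

\section{Introduction}\label{sec:intro}

The training loss of a neural network usually has many minima, and the optimizer decides which of them is reached. One mechanism behind this choice is dynamical stability: with a fixed step size, gradient descent (GD) and stochastic gradient descent (SGD) are driven away from minima that are too sharp \citep{wu2018}. It is therefore natural to ask what stability says about the function that the network computes.

For ReLU networks with one hidden layer, this question was answered by \citet{mulayoff2021} for scalar inputs and by \citet{nacson2023} in every dimension. The main theorem of the latter paper says that a stable network $f$ which fits the data exactly obeys
\begin{equation}\label{eq:intro}
\snorm{f}\le \frac1\eta-\frac12 .
\end{equation}
Here $\eta$ is the step size, and the \emph{stability norm} $\snorm{f}$ is a weighted $L^1$ norm of the Laplacian of $f$ in the Radon domain. Thus, a large step size limits how much the predictor can bend.

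In this paper we give a simpler proof of \eqref{eq:intro}. Let $\bH$ be the Hessian of the loss at the minimum, and let $\be$ be the unit vector along the output bias. The derivative of the quadratic loss in the direction $\be$ is the mean prediction minus the mean label. Hence \emph{$\bH\be$ is the gradient of the mean prediction}, and its entries can be read off directly. The proof is then the pair of inequalities
\begin{equation}\label{eq:chain}
1\;\ge\;\norm{\be-\eta\bH\be}^2\;\ge\;(1-\eta)^2+2\eta^2\snorm{f},
\end{equation}
which rearranges to \eqref{eq:intro}. The first inequality says that, at a stable minimum, one step cannot amplify a shift of the output bias. The second is $p^2+q^2\ge 2pq$, applied to each neuron.

The argument also proves more than the original statement, because it never uses that $f$ fits the data. We state the theorem in this form in Sec.~\ref{sec:main}, and compare the argument with earlier ones in Sec.~\ref{sec:related}. The complete proof, starting from the definitions, is in App.~\ref{app:proof}.

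\section{Background: Linear stability of shallow networks}\label{sec:background}

We consider networks with $k$ hidden neurons and inputs $\bx\in\R^d$,
\begin{equation}
f_{\bt}(\bx)=c+\sum_{i=1}^k a_i\,\sigma\big(\bu_i^\top(\bx,1)\big),\qquad \sigma(s)=\max(s,0).
\end{equation}
The vector $\bu_i\in\R^{d+1}$ holds the input weights and the bias of neuron $i$, and $c$ is the output bias. All the parameters $\bt=(c,a_1,\bu_1,\dots,a_k,\bu_k)$ are trained. Given data $\{(\bx_j,y_j)\}_{j=1}^n$, the loss is
\begin{equation}
\loss(\bt)=\frac1{2n}\sum_{j=1}^n\big(f_{\bt}(\bx_j)-y_j\big)^2 .
\end{equation}
At iteration $t$, SGD takes a gradient step of size $\eta>0$ on $\hat\loss_t$, the same loss averaged over a batch. The batches have an arbitrary fixed size and are sampled uniformly, independently across iterations. In particular, $\E[\hat\loss_t]=\loss$. We use the notion of stability of \citet{mulayoff2021} and \citet{nacson2023}.

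\begin{definition}[Linear stability]\label{def:stability}
Let $\bt^*$ be a twice differentiable\footnote{That is, the gradients of the batch losses, and hence of $\loss$, exist near $\bt^*$ and are differentiable at $\bt^*$, so that \eqref{eq:dynamics} is defined. The Hessians are then symmetric.} local minimum of $\loss$. It is \emph{linearly stable} for SGD with step size $\eta$ if, for some $\varepsilon>0$, the iterates
\begin{equation}\label{eq:dynamics}
\bt_{t+1}=\bt_t-\eta\Big(\nabla\hat\loss_t(\bt^*)+\nabla^2\hat\loss_t(\bt^*)(\bt_t-\bt^*)\Big)
\end{equation}
satisfy $\limsup_{t\to\infty}\E\norm{\bt_t-\bt^*}\le\varepsilon$ whenever $\norm{\bt_0-\bt^*}<\varepsilon$.
\end{definition}

\section{Stability of the output bias bounds the whole network}\label{sec:main}

Let $\bX$ be drawn uniformly from the training inputs. For $(\bv,b)\in\Sph\times\R$ define
\begin{equation}\label{eq:gtilde}
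\tilde g(\bv,b)=\Prob(\bX^\top\bv>b)^2\;\E\big[\bX^\top\bv-b\,\big|\,\bX^\top\bv>b\big]\,
\sqrt{\big\lVert\E\big[\bX\,\big|\,\bX^\top\bv>b\big]\big\rVert^2+1},
\end{equation}
with the value $0$ when the probability vanishes, and let $g(\bv,b)=\min\{\tilde g(\bv,b),\tilde g(-\bv,-b)\}$. The stability norm of \citet{nacson2023} is
\begin{equation}\label{eq:norm}
\snorm{f}=\int_{\Sph\times\R} g\dif\big|(\Rad^*)^{-1}\Delta f\big|,
\end{equation}
where $\Rad^*$ is the dual Radon transform. The meaning of the measure $(\Rad^*)^{-1}\Delta f$ is recalled in App.~\ref{app:radon}.

\begin{theorem}[Stability norm of stable minima]\label{thm:main}
Let $\bt^*$ be a linearly stable local minimum for SGD with step size $\eta$, and let $f=f_{\bt^*}$. Then
\[
\snorm{f}\le\frac1\eta-\frac12 .
\]
\end{theorem}

The proof is given in App.~\ref{app:proof}. Theorem~1 of \citet{nacson2023} is the special case in which $\loss(\bt^*)=0$ and no knot of $f$ passes through a training point. Neither assumption is needed here. The only regularity we use is the differentiability that is part of Definition~\ref{def:stability}.

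\subsection{Dynamical interpretation}\label{sec:interpretation}

Suppose we raise the output bias of a minimum by one unit. This raises every residual by one. A step of linearized GD responds by lowering the bias by $\eta$, which leaves a displacement of $1-\eta$ in that coordinate. However, the neurons see the same residuals, and they move too. The squared distance traveled by a neuron is at least $2\eta^2$ times its stability norm. If the total displacement is to remain at most $1$, the neurons must therefore share a budget of $1-(1-\eta)^2$. This explains the form of the bound:
\[
\frac{1-(1-\eta)^2}{2\eta^2}=\frac1\eta-\frac12 .
\]

The weight \eqref{eq:gtilde} has a similar explanation. The output weight of a neuron moves in proportion to the neuron's mean activation, and its input weights move in proportion to the gradient of that mean activation. The function $\tilde g$ is the product of these two magnitudes (see \eqref{eq:product}).

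\subsection{Example}\label{sec:example}

Although the proof looks in only one direction, the constant it gives is optimal for every $\eta\in(0,2)$. Let $a^2=1/\eta-1/2$, fix a unit vector $\bv$, and take the two inputs $\pm\bv$, both with label $\sqrt2a^2$. They are fitted by the network with $c=0$ and two neurons, with output weights $a>0$ and input weights $\sqrt2a(\pm\bv,0)$. This network computes $f(\bx)=\sqrt2a^2|\bv^\top\bx|$. Since $g(\pm\bv,0)=1/(2\sqrt2)$, the calculation in App.~\ref{app:neurons} gives $\snorm f=a^2=1/\eta-1/2$.

To check stability, let $\bq_\pm=\nabla_{\bt}f_{\bt}(\pm\bv)$. Then $\norm{\bq_\pm}^2=1+4a^2$ and $\bq_+^\top\bq_-=1$. The Hessian is $\frac12(\bq_+\bq_+^\top+\bq_-\bq_-^\top)$, with nonzero eigenvalues $2a^2$ and $1+2a^2=2/\eta$. So the minimum is linearly stable for full-batch GD. Finally, replace each sample by two copies whose labels are shifted by $s$ and $-s$. This adds the constant $s^2/2$ to $\loss$ and leaves $g$ unchanged. Hence equality also occurs at minima with any prescribed positive loss.

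\section{Related work}\label{sec:related}

The closest work is that of \citet{nacson2023}, whose proof extends the univariate one of \citet{mulayoff2021}. It starts from the criterion $\lambda_{\max}(\bH)\le2/\eta$. It then uses interpolation to write $\bH=\bPhi\bPhi^\top/n$, where $\bPhi$ is the matrix of tangent features, and computes $\bPhi$. Next, it passes from $\bPhi\bPhi^\top$ to $\bPhi^\top\bPhi$, tests the latter on the all-ones vector $\bm1$, and expands $\norm{\bPhi\bm1}^2$. Our observation is that the vector $\bPhi\bm1/n$ reached in this way is itself a column of $\bH$, whether or not the network interpolates. This removes the factorization, the matrix $\bPhi$, the passage to sample space and the eigenvalue criterion.

The remaining ingredients are not new. Averaging the linearized SGD iterates is due to \citet{mulayoff2021}, and both of the papers above apply $p^2+q^2\ge2pq$ neuron by neuron. The fact that a neuron is a point mass in the Radon domain comes from \citet{ongie2020}. The repeated squaring in App.~\ref{app:step} is the textbook argument that the norm of a self-adjoint operator equals its spectral radius. Each of these steps is carried out in full below.

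\citet{qiao2024} and \citet{liang2025} dropped the interpolation assumption, for $d=1$ and for general $d$ respectively, by also estimating the part of the Hessian that involves the residuals. For inputs of norm at most $R$, Corollary~3.3 of \citet{liang2025} bounds the $g$-weighted variation by $1/\eta-1/2+(R+1)\sqrt{2\loss(\bt)}$. This bound is also the starting point of \citet{liang2026}. Theorem~\ref{thm:main} shows that the last term is unnecessary at stable minima. Their result, however, covers all twice differentiable points with $\lambda_{\max}(\nabla^2\loss)\le2/\eta$, including points that are not minima, and we make no claim about those.

The output bias was also used by \citet{galli2026}. They noted that its diagonal block in the Hessian of the quadratic loss is constant, which gives a universal lower bound on the sharpness. In our normalization this is the identity $\be^\top\bH\be=1$. The stability norm is controlled by the other entries of the same column.

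\section{Conclusion}

We derived the stability norm bound for shallow ReLU networks from the response of the linearized dynamics to a single perturbation, a shift of the output bias. This response is governed by the gradient of the mean prediction, in which the labels do not appear. Consequently, one short argument covers interpolating and non-interpolating minima alike, in every dimension and for every batch size, with the optimal constant.

\appendix

\section{The Radon transform and the stability norm}\label{app:radon}

This appendix only spells out the definition \eqref{eq:norm}. For a Schwartz function $\psi$ on $\R^d$, the Radon transform $\Rad\psi(\bv,b)$ is the integral of $\psi$ over the hyperplane $\{\bx:\bv^\top\bx=b\}$. It is \emph{even}, meaning invariant under $(\bv,b)\mapsto(-\bv,-b)$. As in \citet{nacson2023}, the operators in \eqref{eq:norm} act by duality. Thus, for a network $f$, the expression $(\Rad^*)^{-1}\Delta f$ denotes the unique\footnote{Uniqueness is implicit in the definition of the norm; here is the standard reason. Suppose an even finite measure $\alpha$ annihilates every $\Rad\psi$. Let $\chi$ be smooth and compactly supported in $\Sph\times(\R\setminus\{0\})$. If $\chi$ is even, choosing $\hat\psi(s\bv)=\chi(\bv,s)$ in the Fourier slice theorem gives $\iint\chi(\bv,s)e^{\mathrm{i}sb}\dif s\dif\alpha(\bv,b)=0$. If $\chi$ is odd, the same holds by symmetry. So $\int p(\bv)e^{\mathrm{i}sb}\dif\alpha=0$ for all smooth $p$ and all $s\ne0$, and by continuity for $s=0$. Hence $\alpha=0$.} even finite signed measure $\alpha_f$ on $\Sph\times\R$ such that
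\begin{equation}\label{eq:duality}
\int\Rad\psi\dif\alpha_f=\int_{\R^d}f\,\Delta\psi\dif\bx\qquad\text{for all Schwartz functions }\psi .
\end{equation}
The map $f\mapsto\alpha_f$ is linear and sends constants to zero. Therefore $\snorm f=\int g\dif|\alpha_f|$ is a seminorm that vanishes on constants.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Let $\bH=\nabla^2\loss(\bt^*)$ and $\bA=\bm I-\eta\bH$, and let $\be$ be the unit vector along the coordinate $c$. We show that $\norm{\bA\be}\le1$, compute $\bA\be$, and compare its entries with the stability norm.

\subsection{One step does not amplify a shift of the bias}\label{app:step}

Start \eqref{eq:dynamics} at $\bt_0=\bt^*+\frac\varepsilon2\be$. The batch at time $t$ is independent of $\bt_t$, and $\nabla\loss(\bt^*)=0$, so taking expectations gives $\E[\bt_t-\bt^*]=\frac\varepsilon2\bA^t\be$. By stability, the sequence $\bA^t\be$ is therefore bounded. Since $\bA$ is symmetric,
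\[
\norm{\bA^t\be}^2=\be^\top\bA^{2t}\be\le\norm{\bA^{2t}\be}.
\]
Hence $\norm{\bA\be}^t\le\norm{\bA^t\be}$ for $t=1,2,4,8,\dots$, and boundedness forces
\begin{equation}\label{eq:contract}
\norm{\bA\be}\le1 .
\end{equation}

\subsection{Computing the step}\label{app:column}

Put $\bZ=(\bX,1)$, and define the mean activation $\varphi(\bu)=\E[\sigma(\bu^\top\bZ)]$ and the vector $\bmu(\bu)=\E[\bZ\,\mathbf 1\{\bu^\top\bZ>0\}]$. With $\bar y$ denoting the mean label,
\begin{equation}\label{eq:dc}
\frac{\partial\loss}{\partial c}=\E[f_{\bt}(\bX)]-\bar y=c+\sum_{i=1}^k a_i\varphi(\bu_i)-\bar y .
\end{equation}
The vector $\bH\be$ is the gradient of \eqref{eq:dc} at $\bt^*$. Its components along $c$, $a_i$ and $\bu_i$ are $1$, $\varphi(\bu_i)$ and $a_i\bmu(\bu_i)$, where from now on $a_i,\bu_i$ are the coordinates of $\bt^*$. Thus
\begin{equation}\label{eq:length}
\norm{\bA\be}^2=(1-\eta)^2+\eta^2\sum_{i=1}^k\Big(\varphi(\bu_i)^2+a_i^2\norm{\bmu(\bu_i)}^2\Big).
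\end{equation}
(The component along $\bu_i$ is correct even if a pre-activation vanishes at a training point. This is clear when $a_i=0$. When $a_i\neq0$, the differentiability of \eqref{eq:dc} at $\bt^*$ makes $\varphi$ differentiable at $\bu_i$. The function $\bu\mapsto\varphi(\bu)-\bu^\top\bmu(\bu_i)$ is nonnegative and vanishes at $\bu_i$, so $\nabla\varphi(\bu_i)=\bmu(\bu_i)$.)

\subsection{Summing over the neurons}\label{app:neurons}

For a unit vector $\bv$ and a Schwartz function $\psi$, we integrate first over hyperplanes normal to $\bv$ and then by parts, and get
\[
\int_{\R^d}\sigma(\bv^\top\bx-b)\,\Delta\psi(\bx)\dif\bx=\int_b^\infty(s-b)\,\partial_s^2\Rad\psi(\bv,s)\dif s=\Rad\psi(\bv,b).
\]
By \eqref{eq:duality}, the function $\sigma(\bv^\top\bx-b)$ thus has measure $\frac12(\delta_{(\bv,b)}+\delta_{(-\bv,-b)})$, and its stability norm is
\begin{equation}\label{eq:product}
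g(\bv,b)\le\tilde g(\bv,b)=\varphi(\bv,-b)\,\norm{\bmu(\bv,-b)} .
\end{equation}
The equality is \eqref{eq:gtilde}, with one factor of the probability absorbed into each of the other two factors.

Each neuron of $f$ is either constant, or has $\bu_i=r(\bv,-b)$ with $r>0$ and $\norm{\bv}=1$. In the second case it equals $a_ir\,\sigma(\bv^\top\bx-b)$, while $\varphi(\bu_i)=r\varphi(\bv,-b)$ and $\bmu(\bu_i)=\bmu(\bv,-b)$. In both cases, its stability norm is at most $|a_i|\,\varphi(\bu_i)\norm{\bmu(\bu_i)}$. Using the triangle inequality, then $2pq\le p^2+q^2$ with \eqref{eq:length}, and finally \eqref{eq:contract}, we obtain
\[
\snorm f\;\le\;\sum_{i=1}^k|a_i|\,\varphi(\bu_i)\norm{\bmu(\bu_i)}
\;\le\;\frac{\norm{\bA\be}^2-(1-\eta)^2}{2\eta^2}
\;\le\;\frac{1-(1-\eta)^2}{2\eta^2}
\;=\;\frac1\eta-\frac12 . \tag*{$\square$}
\]

\end{document}
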